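\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Sparse Smoothing Newton Method Need Not Converge Superlinearly on Discrete Optimal Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Huber smoothing Newton method of Hou, Liang and Toh solves discrete optimal transport (OT) problems through sparse linear systems. They proved superlinear convergence under primal and dual nondegeneracy and asked whether this assumption can be relaxed. We show that it cannot be removed, nor replaced by an error bound together with uniqueness of the optimal plan. For each choice of the parameters of the method, we construct an OT problem with positive marginals and a unique optimal plan on which the method, started from zero in exact arithmetic, converges and eventually takes only unit steps, yet reduces the KKT residual only Q-linearly, with an explicit factor. Size $87\times15$ suffices when the Armijo constant is at most $0.499$. The sparsity pattern of the Newton matrix rotates forever through three forests, and this cycle attracts an open set of iterates. From any sufficiently late iterate of the example, a single Newton step with the dense CHKS smoothing function would be superlinear. We also show that the Huber method reduces its merit function superlinearly whenever it converges to a strictly complementary solution.
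\end{abstract}

\section{Introduction}\label{sec:intro}

Given a cost matrix $C\in\R^{m\times n}_+$ and probability vectors $a\in\R^m_+$ and $b\in\R^n_+$, the discrete optimal transport (OT) problem is the linear program (LP)
\begin{equation}\label{eq:OT}
\min_{X\in\R^{m\times n}}\ \langle C,X\rangle\quad\mathrm{s.t.}\quad X\one=a,\ \ X^T\one=b,\ \ X\ge0 .
\end{equation}
Write $x=\mathrm{vec}(X)$, $c=\mathrm{vec}(C)$ and $d=(a;b)$, so that the equality constraints read $Ax=d$. For any $\sigma>0$, the primal-dual solutions are the roots of
\begin{equation}\label{eq:KKT}
E(x,y):=\begin{pmatrix}Ax-d\\ x-\max\{0,\,x+\sigma(A^Ty-c)\}\end{pmatrix}.
\end{equation}

Hou, Liang and Toh \cite{HLT} solve this system by a squared smoothing Newton (SqSN) method of the type introduced in \cite{QSZ}. In place of the customary Chen--Harker--Kanzow--Smale (CHKS) function they use the Huber function, which vanishes on the negative half-line. Entries of $X$ that are predicted to be zero then disappear from the Newton matrix, and this allowed them to solve problems with hundreds of millions of variables. They prove that every accumulation point is a solution, and that convergence is superlinear if all generalized Jacobians at that point are nonsingular. For an LP, this condition means primal and dual nondegeneracy. The analysis of the method for semidefinite programming \cite{LST} rests on the same condition. Since fast local convergence was seen in their experiments, the authors of \cite{HLT} conclude by asking for weaker conditions.

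There are reasons to hope that no condition is needed. The map $E$ is piecewise affine, so it always satisfies a local error bound \cite{Rob}. Error bounds yield fast convergence to nonisolated solutions for the LP-Newton method \cite{FFH} and for proximal Newton methods \cite{LW}, whose subproblems are harder than linear systems. Among methods based on linear systems, a modified CHKS method of Huang, Qi and Sun \cite{HQS} converges quadratically on monotone linear complementarity problems if an accumulation point is strictly complementary. Hu, Tian, Pan and Wen \cite{HTPW} obtain superlinear convergence of a projected semismooth Newton method from an error bound and smoothness on a manifold. Most recently, Ding, Feng and Li \cite{DFL} treat degenerate polyhedral projections, including quadratically regularized OT, by moving the iterate to an extreme point before each Newton step. None of these results applies to the SqSN method, and none shows that the method can be slow.

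The closest negative results known to us are of a different kind. The simplex method can cycle on transportation problems \cite{Gas}. The plain Newton-min method can cycle on linear complementarity problems with a P-matrix \cite{BG}. Such cycles revisit the same points, which a line search with strict decrease rules out. The lower bound in \cite{DFG} for a globalized Newton-min method is linear in the dimension and does not concern the local rate. Lee and Wright \cite{LW} give a degenerate quadratic problem on which a Newton-like method converges only linearly, but there the cause is an inexact Hessian.

This leaves the following question. If the SqSN method converges on an OT problem, with exact Jacobians and unit steps, must it converge superlinearly?

We show that the answer is no, for every choice of the parameters, even when the optimal plan is unique and the method is started from zero (Theorem~\ref{thm:main}). The problem we construct depends on the parameters. For the parameters used in \cite{HLT}, a larger example also survives the preprocessing used there (Corollary~\ref{cor:impl}).

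The example exploits a conflict between two scales. Entries join the sparsity pattern because of dual infeasibility, which is as large as the residual. They leave it because of much smaller negative flows, which the regularization term of the method creates. We arrange these flows so that the pattern rotates through three forests. Each Newton step then essentially projects the dual error onto the next of three lines, and only a fixed fraction of the error is removed.

Two further results locate the cause. Strict complementarity of the limit restores the superlinear rate (Theorem~\ref{thm:sc}). At late iterates of our example, a single CHKS step, which discards no entries, is also superlinear (Proposition~\ref{prop:chks}).

Section~\ref{sec:prelim} recalls the method. Section~\ref{sec:cycle} constructs the cycle and computes the rate along it. Section~\ref{sec:origin} shows that the cycle can be reached from zero. Section~\ref{sec:positive} contains the two positive results, and Section~\ref{sec:concl} discusses what remains open.

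\section{Preliminary}\label{sec:prelim}

We view the rows and columns of $X$ as the vertices of a complete bipartite graph, and the entries of $X$ as its edges. Then $A$ is the unsigned incidence matrix, and $(A^Ty)_e$ is the sum of $y$ over the two ends of $e$. The constraint of the last column is redundant and is deleted in the implementation of \cite{HLT}. Everything below holds with or without this deletion. If the constraint is deleted, the corresponding entry of $y$ is read as zero.

For an edge set $B$, the submatrix $A_B$ consists of the columns indexed by $B$. It is injective when $B$ is a forest. The indicator vector of a set $S$ is $\one_S$, and $\norm{\cdot}$ is the Euclidean norm. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

\subsection{The squared smoothing Newton method}

For $\epsilon>0$, the Huber function $h(\epsilon,t)$ equals $0$ for $t\le0$, equals $t^2/(2\epsilon)$ for $0\le t\le\epsilon$, and equals $t-\epsilon/2$ for $t\ge\epsilon$. For $z=(\epsilon,x,y)$ put $u:=\sigma(A^Ty-c)$, $w:=x+u$ and
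\[
\hE(z):=\begin{pmatrix}\epsilon\\ Ax+\kappa_p\epsilon y-d\\ (1+\kappa_c\epsilon)x-h(\epsilon,w)\end{pmatrix},\qquad \theta=\theta(z):=\norm{\hE(z)},
\]
where $h$ acts entrywise. The \emph{parameters} of the method are
\[
\sigma,\kappa_p,\kappa_c,\epsilon^0>0,\qquad r,\rho\in(0,1),\qquad \tau\in(0,1],\qquad \mu\in(0,1/2),
\]
subject to $\delta:=r\epsilon^0<1$. We set
\[
\bar\mu:=2\mu(1-\delta)\in(0,1),\qquad \epsilon^+:=\delta\min\{1,\theta^{1+\tau}\},\qquad \beta:=\epsilon^+/\epsilon .
\]
The \emph{Newton point} $z^+=(\epsilon^+,x^+,y^+)$ of $z$ is defined by
\begin{equation}\label{eq:newton}
\hE(z)+\hE'(z)(z^+-z)=(\epsilon^+;0;0).
\end{equation}
Quantities evaluated at $z^+$ carry the superscript $+$. The values of $\theta$ and $\beta$ at the $k$-th iterate are $\theta_k$ and $\beta_k$.

\begin{algorithm}[H]
\caption{The SqSN method of \cite{HLT}}\label{alg}
\begin{algorithmic}[1]
\Require The parameters and a point $(x^0,y^0)$. Set $z^0=(\epsilon^0,x^0,y^0)$.
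\For{$k=0,1,2,\dots$}
\State Let $\Delta^k=(z^k)^+-z^k$.
\State Find the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with $\theta(z^k+\alpha_k\Delta^k)^2\le(1-\bar\mu\alpha_k)\theta_k^2$.
\State Set $z^{k+1}=z^k+\alpha_k\Delta^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following statements are contained in Lemmas 1--3 and Theorem 1 of \cite{HLT} and their proofs, which use neither the structure of $A$ nor feasibility.

\begin{fact}\label{fact}
Let $A,c,d$ be arbitrary. For $\epsilon>0$, the Jacobian $\hE'(z)$ is continuous and nonsingular, and the derivative of $\theta^2$ along $z^+-z$ is at most $-2(1-\delta)\theta^2$. Algorithm~\ref{alg} is well defined, its iterates satisfy $\epsilon^k>0$ and $0<\beta_k\le1$, and every accumulation point has the form $(0,\bar x,\bar y)$ with $E(\bar x,\bar y)=0$.
\end{fact}

\subsection{The Newton step outside the smoothing band}

Call an edge $e$ \emph{active} if $w_e>\epsilon$ and \emph{inactive} if $w_e<0$. We say that $z$ has \emph{pattern} $B$ if the edges of $B$ are active and all other edges are inactive. In that case \eqref{eq:newton} becomes
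\begin{align}
Ax^++\kappa_p\epsilon\,\big(y^+-(1-\beta)y\big)&=d,\label{N1}\\
u^+_e&=\tfrac12\epsilon^++\kappa_c\epsilon\,\big(x_e^+-(1-\beta)x_e\big),&&e\in B,\label{N2}\\
(1+\kappa_c\epsilon)\,x_e^+&=\kappa_c\epsilon(1-\beta)\,x_e,&&e\notin B.\label{N3}
\end{align}
Equation \eqref{N1} holds at every point, with or without a pattern. These equations are a regularized form of the familiar active set description of a semismooth Newton step \cite{HIK}.

\section{Transport Problems with an Attracting Cycle}\label{sec:cycle}

We first describe the cycle on a small digraph and then realize it in an OT problem.

\subsection{A digraph with three rotating forests}

All indices in this subsection are taken modulo $3$. The digraph has the $14$ nodes $L$, $H$ and $P_i,Q_i,R_i,T_i$ for $i=0,1,2$. Its $21$ arcs are listed in the first column of Table~\ref{tab}. Define a demand $g$ by
\[
g(P_i)=g(R_i)=1,\qquad g(Q_i)=g(T_i)=-1,\qquad g(L)=g(H)=0 .
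\]
For each \emph{phase} $j$, let
\[
U_j:=\{H,\ P_j,\ Q_j,\ R_{j+1},\ R_{j+2},\ T_{j+1},\ T_{j+2}\},
\]
and let $S_j$ be the set of arcs that neither enter nor leave $U_j$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Arc & $i=0$ & $i=1$ & $i=2$\\
\midrule
$L\to P_i$ & in & $-1$ & $+1$\\
$P_i\to Q_{i+1}$ & out & $-3$ & in\\
$P_i\to R_{i+2}$ & $-1$ & $+1$ & in\\
$Q_i\to T_{i+1}$ & $+2$ & in & $-2$\\
$Q_i\to T_{i+2}$ & $-1$ & $+1$ & in\\
$R_i\to T_{i+2}$ & in & out & $-3$\\
$R_i\to H$ & in & $-1$ & $+1$\\
\bottomrule
\end{tabular}
\caption{Phase $0$. The numbers are the flow $F_0$ on $S_0$. The other arcs enter (in) or leave (out) the set $U_0$.}\label{tab}
\end{table}

\begin{lemma}\label{lem:digraph}
The digraph has no directed cycle, and the following hold for each $j$.
\begin{enumerate}
\item $S_j$ is the union of a spanning tree of $U_j$ and a spanning tree of its complement. The demand sums to zero on each tree, and the unique flow $F_j$ on $S_j$ with net inflow $g$ takes nonzero integer values.
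\item Exactly seven arcs enter $U_j$, and they form a forest.
\item $S_{j+1}$ consists of the arcs entering $U_j$ and the arcs of $S_j$ on which $F_j>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every arc goes forward in the order $L,P,Q,R,T,H$. The shift $i\mapsto i+1$ preserves the arcs and $g$ and maps $U_j$ to $U_{j+1}$, so we may take $j=0$.

The first tree is the path $R_1HR_2T_1Q_0T_2$ with $P_0$ attached to $R_2$. The second is the path $P_2LP_1Q_2T_0Q_1$ with $R_0$ attached to $P_1$. Eliminating leaves gives the flows in Table~\ref{tab}. The entering arcs form the disjoint paths $LP_0$, $Q_0P_2R_1$, $Q_2T_1$ and $Q_1T_2R_0H$.

By the shift symmetry, an arc belongs to $S_1$ exactly when the entry cyclically to its left in the table is a number. In each row of the table this happens precisely for the entries that are positive or marked ``in''.
\end{proof}

Statement 3 is the exchange rule of an active set method: add the violated arcs and drop the arcs with negative flow. Under this rule the two trees never merge.

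\subsection{The transport problems}

Fix the parameters, and fix integers $N\ge3$ and $N'>2N$ such that
\begin{equation}\label{eq:gamma}
\gamma:=\frac{N'-2N}{N'+6N}<\min\Big\{\frac12,\ \sqrt{1-\bar\mu}\Big\}.
\end{equation}
One can always take $N'=2N+1$ with $N$ large. In Sections~\ref{sec:cycle} and~\ref{sec:origin} and in the appendix, implied constants depend only on the parameters, $N$ and $N'$.

Put $N_v=N'$ for $v\in\{L,H\}$ and $N_v=N$ for the other nodes. The rows, the columns and the relevant edges are as follows.
\begin{itemize}
\item Each node $v$ is replaced by a star with one column and $2N_v-1$ rows. The edges of the stars are called \emph{spokes}. In the star of $v$, we call $N_v-1$ rows \emph{early} and the other $N_v$ rows \emph{late}.
\item Each arc $v\to v'$ is represented by an edge, called a \emph{link}, from a row of $v$ to the column of $v'$. Different links use different rows. The row is early if the arc lies in $S_0$, and late otherwise. This is possible because each node has at most two outgoing arcs of either kind. We identify links with arcs.
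\item The $14$ stars form the \emph{core}. We add a last row and a last column, called the \emph{reservoir}. The edge $o$ between them also counts as a spoke.
\end{itemize}
Thus $m=24N+4N'-13$ and $n=15$. Let $G$ be the set of all spokes and links, and let $B_j$ be the forest consisting of all spokes and the links in $S_j$.

For a function $\pi$ on the nodes, let $\Lambda\pi$ be the vector that equals $\pi(v)$ on the column of $v$, equals $-\pi(v)$ on the rows of $v$, and vanishes on the reservoir. Then $A^T\Lambda\pi$ is zero on spokes and equals $\pi(v')-\pi(v)$ on the link $v\to v'$. Dually, if $x$ is supported on $G$, then $\Lambda^TAx$ is the net inflow of $x$ along the links. Define
\[
\bar p:=\Lambda\one,\qquad p_j:=\Lambda\big(\one_{U_j}-\tfrac12\one\big),\qquad \cN:=\ker A_G^T .
\]
The vector $A^Tp_j$ is $1$ on links entering $U_j$, is $-1$ on links leaving $U_j$, and is $0$ on $B_j$. The space $\cN$ is spanned by $\bar p$ and, if no constraint is deleted, by the vector $(1,-1)$ on the reservoir.

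The stars of $U_j$ and those of its complement have $2(N'+6N)$ vertices each. Hence $p_j\perp\cN$, and $\ker A_{B_j}^T=\cN\oplus\R p_j$. Let $\Pi_j$ be the orthogonal projector onto this kernel. From phase $j-1$ to phase $j$, the nodes $L$, $H$ and four others stay on their side, and eight nodes change sides. Therefore
\begin{equation}\label{eq:cos}
\Pi_jp_{j-1}=\frac{2N'+4N-8N}{2N'+12N}\,p_j=\gamma p_j .
\end{equation}

Put $\psi:=1/(\kappa_pN)$. We call the data $(c,d)$ \emph{admissible} if there are $\bar x$ and $\bar y$ such that:
\begin{itemize}
\item[(A1)] $d=A\bar x$, where $0<\bar x_e\le1$ on spokes and $\bar x_e=0$ on all other edges;
\item[(A2)] $c_e=(A^T\bar y)_e$ for $e\in G$, and $c_e\ge(A^T\bar y)_e+\psi$ for $e\notin G$;
\item[(A3)] $\bar y$ vanishes on the reservoir, $\norm{\bar y}_\infty\le4\psi$, and $\kappa_p\Lambda^T\bar y=-\lambda g$ for some $\lambda\ge3/4$.
\end{itemize}
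For instance, (A3) holds with $\lambda=1$ for the vector $\hat y$ that vanishes on the reservoir and is given on the star of $v$ by
\begin{equation}\label{eq:yhat}
\hat y=2\psi\ \text{ on the column},\qquad \hat y=-2\psi\ \text{ on early rows},\qquad \hat y=(2+g(v))\psi\ \text{ on late rows}.
\end{equation}
On an edge within the core, $A^T\hat y$ is zero if the row is early, and at least $3\psi$ if the row is late.

\begin{lemma}\label{lem:unique}
For admissible data, $(\bar x,\bar y)$ is a primal-dual solution, and $\bar x$ is the only optimal plan.
\end{lemma}
\begin{proof}
By (A1) and (A2), the pair is feasible and complementary, and every optimal $x$ is supported on $G$. Since $\Lambda^TAx=\Lambda^TA\bar x=0$, the link values of $x$ form a nonnegative circulation on an acyclic digraph, so they vanish. The row sums then determine $x$ on the spokes.
\end{proof}

One more vector will be needed to enter the cycle. Let $\mathcal L$ be the set of late rows, and let $\mathcal L'$ consist of one late row of $T_1$ and one late row of $T_2$. These two rows carry no links. Put
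\[
p_*:=p_0+\tfrac12\one_{\mathcal L}+\norm{p_0}^2\,\one_{\mathcal L'}+\nu\bar p,
\]
with $\nu$ chosen so that $p_*\perp\bar p$. We have $\one_{\mathcal L}\perp p_j$ for all $j$. We also have $\langle\one_{\mathcal L'},p_0\rangle=-1$ and $\langle\one_{\mathcal L'},p_1\rangle=0$. Consequently
\begin{equation}\label{eq:pstar}
\Pi_0p_*=0,\qquad \Pi_1p_*=\gamma p_1,\qquad
(A^Tp_*)_e\ \begin{cases}
=0&\text{on $o$, on early spokes and on }S_0,\\
\ge1/2&\text{on late spokes},\\
=3/2&\text{on links entering }U_0,\\
=-1/2&\text{on links leaving }U_0 .
\end{cases}
\end{equation}

\subsection{Convergence properties along the cycle}

The \emph{profiles} of phase $j$ are $p_{j-1}$ and, when $j=1$, also $p_*$. By Lemma~\ref{lem:digraph}, \eqref{eq:cos} and \eqref{eq:pstar}, every profile $\xi$ of phase $j$ satisfies
\begin{equation}\label{eq:profile}
\Pi_j\xi=\gamma p_j,\qquad \norm{A_{B_j}^T\xi}\ge\sqrt7,\quad\text{with equality if }\xi=p_{j-1}.
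\end{equation}

Put $\omega:=\tau/8$, and let $s_*>0$ be the constant of the next lemma. For admissible data, we call a point $z=(\epsilon,x,y)$ with $\epsilon>0$ \emph{captured} in phase $j$ if there are a profile $\xi$ of phase $j$, an \emph{amplitude} $s>0$ and a \emph{shift} $\chi\in\cN$ such that:
\begin{itemize}
\item[(C1)] $z$ has pattern $B_j$;
\item[(C2)] $\epsilon+\norm{x-\bar x}+\norm{y-\bar y-\chi-s\xi}<s^{1+\omega}$;
\item[(C3)] $s+\norm{\chi}<s_*$, and $s^{1+3\omega}<\bar x_e$ for every spoke $e$;
\item[(C4)] $\beta<1/2$.
\end{itemize}

\begin{lemma}\label{lem:step}
There is $s_*>0$, depending only on the parameters, $N$ and $N'$, with the following property. If $z$ is captured in phase $j$, then the line search accepts the unit step, and $z^+$ is captured in phase $j+1$ with profile $p_j$. The new amplitude and shift satisfy
\begin{equation}\label{eq:update}
s^+=(1-\beta)\gamma s+O(s^{1+\omega}),\qquad \chi^+=(1-\beta)\chi+O(s^{1+\omega}).
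\end{equation}
\end{lemma}
\begin{proof}
Write $B=B_j$ and $\Pi=\Pi_j$. We decrease $s_*$ finitely many times in the proof.

\emph{The residual.} The first two blocks of $\hE(z)$ are $O(s^{1+\omega})$. The third block equals $\kappa_c\epsilon x_e+\epsilon/2-u_e$ for $e\in B$, and $(1+\kappa_c\epsilon)x_e$ for $e\notin B$. Hence (C1)--(C3) give
\begin{equation}\label{eq:theta}
\theta=\sigma s\,\norm{A_B^T\xi}+O(s^{1+\omega}).
\end{equation}
Since $\tau\le1$, it follows that
\begin{equation}\label{eq:scales}
\epsilon^+\asymp s^{1+\tau}=s^{1+8\omega},\qquad \epsilon s\le s^{2+\omega}=O(s^\omega\epsilon^+).
\end{equation}

\emph{The Newton point.} By \eqref{N3}, we have $x^+_{B^c}=O(\epsilon s^{1+\omega})$. By (A3) and Lemma~\ref{lem:digraph}, the vector $\bar y$ is orthogonal to $\ker A_B^T$. So there is a unique $\varphi$ supported on $B$ with $A\varphi=-\kappa_p\bar y$, and $\varphi=O(1)$. Applying $\Lambda^T$ shows that $\varphi=\lambda F_j$ on $S_j$. Put
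\[
x':=(x^+-\bar x-\epsilon^+\varphi)_B,\qquad y':=y^+-\bar y-(1-\beta)\Pi(y-\bar y).
\]
Then \eqref{N1} and \eqref{N2} read
\begin{align}
A_Bx'+\kappa_p\epsilon y'&=\kappa_p\epsilon(1-\beta)(I-\Pi)(y-\bar y)-A_{B^c}x^+_{B^c},\label{eq:s1}\\
\sigma A_B^Ty'=u_B^+&=\epsilon^+\big(\tfrac12\one+\kappa_cx_B\big)+\kappa_c\epsilon\,\big(x'+O(s)\big).\label{eq:s2}
\end{align}
Applying $\Pi$ to \eqref{eq:s1} gives $\Pi y'=O(s^{1+\omega})$. Since $A_B$ is injective and $(I-\Pi)(y-\bar y)=O(s)$, equation \eqref{eq:s1} also gives $\norm{x'}=O(\epsilon\norm{y'}+\epsilon s)$. By \eqref{eq:s2} and \eqref{eq:scales}, we have $\norm{(I-\Pi)y'}=O(\epsilon^++\epsilon\norm{x'})$. For small $\epsilon$, these three bounds imply
\[
x'=O(\epsilon s),\qquad (I-\Pi)y'=O(\epsilon^+).
\]
Define $s^+$ and $\chi^+\in\cN$ by $\Pi(y^+-\bar y)=\chi^++s^+p_j$. Then \eqref{eq:update} follows from (C2), \eqref{eq:profile} and the bound on $\Pi y'$. In particular $\gamma s/4\le s^+\le s/2$, and (C3) holds at $z^+$. Moreover
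\begin{equation}\label{eq:newerr}
\epsilon^++\norm{x^+-\bar x}+\norm{y^+-\bar y-\chi^+-s^+p_j}=O(\epsilon^+),
\end{equation}
which gives (C2) at $z^+$ by \eqref{eq:scales}.

\emph{The new pattern.} On a spoke, $w_e^+=\bar x_e+O(\epsilon^+)>\epsilon^+$ by (C3) and \eqref{eq:scales}. Off $G$, we have $w_e^+\le-\sigma\psi+O(s_*)<0$. On a link outside $S_j$, \eqref{eq:newerr} gives
\begin{equation}\label{eq:wcut}
w_e^+=\sigma s^+(A^Tp_j)_e+O(\epsilon^+).
\end{equation}
Such a link is therefore active if it enters $U_j$, and inactive if it leaves $U_j$. On a link in $S_j$ we have $x_e=O(s)$, so \eqref{eq:s2} gives $u_e^+=\epsilon^+/2+O(\epsilon s)$. Hence
\begin{equation}\label{eq:wtree}
w_e^+/\epsilon^+=\lambda F_j(e)+\tfrac12+O(s^\omega).
\end{equation}
As $\lambda\ge3/4$, the right-hand side exceeds $1$ if $F_j(e)\ge1$, and is negative if $F_j(e)\le-1$. By statement 3 of Lemma~\ref{lem:digraph}, the point $z^+$ has pattern $B_{j+1}$.

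\emph{The line search.} Formula \eqref{eq:theta} now applies at $z^+$ as well. Together with \eqref{eq:profile} and \eqref{eq:update}, it gives $\theta^+/\theta\le\gamma+O(s^\omega)$. By \eqref{eq:gamma}, the unit step is accepted and $\beta^+=(\theta^+/\theta)^{1+\tau}<1/2$.
\end{proof}

Iterating the lemma gives the exact rate. Let $q\in(0,\gamma)$ be the unique positive root of
\begin{equation}\label{eq:q}
q=\gamma\,(1-q^{1+\tau}).
\end{equation}

\begin{theorem}\label{thm:trap}
For admissible data, the captured points form an open set whose closure contains $(0,\bar x,\bar y)$. Suppose that some iterate of Algorithm~\ref{alg} is captured. Then all later steps are unit steps, the pattern runs periodically through $B_0,B_1,B_2$, the iterates converge to $(0,\bar x,\bar y)$, and
\begin{equation}\label{eq:rate}
\lim_{k\to\infty}\frac{\theta_{k+1}}{\theta_k}=\lim_{k\to\infty}\frac{\norm{E(x^{k+1},y^{k+1})}}{\norm{E(x^k,y^k)}}=q .
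\end{equation}
Moreover, $\mathrm{dist}\big((x^k,y^k),E^{-1}(0)\big)\asymp\theta_k$ for large $k$.
\end{theorem}
\begin{proof}
For fixed $j,\xi,s,\chi$, conditions (C1)--(C4) are open in $z$. For all small $s$, the point with $\epsilon=s^{1+2\omega}$, $x=\bar x+2\epsilon F_0$ and $y=\bar y+sp_0$ is captured in phase $1$, where $F_0$ is extended by zero. This proves the first claim.

The claims on the steps and the patterns follow from Lemma~\ref{lem:step}, and the amplitudes $s_k$ tend to zero. For large $k$, \eqref{eq:theta} gives $\theta_k=\sqrt7\,\sigma s_k(1+o(1))$. Put $q_k=\theta_{k+1}/\theta_k$. Since the steps are unit steps, $\beta_k=q_{k-1}^{1+\tau}$, and \eqref{eq:update} gives
\[
q_k=\gamma\,(1-q_{k-1}^{1+\tau})+o(1).
\]
The map $t\mapsto\gamma(1-t^{1+\tau})$ has Lipschitz constant at most $2\gamma<1$ on $[0,1]$. Hence $q_k\to q$. Then $\beta_k\to q^{1+\tau}>0$, so the shifts $\chi_k$ tend to zero by \eqref{eq:update}, and the iterates converge.

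The second limit in \eqref{eq:rate} follows from $\norm{E(x^k,y^k)}=\theta_k+O(\epsilon^k)$ and $\epsilon^k=o(s_k)$. Finally, $(\bar x,\bar y+\chi_k)$ is a solution for large $k$, at distance $O(s_k)$ from the iterate. On the other hand, $y^k$ violates a dual constraint by $s_k(1+o(1))$.
\end{proof}

The theorem applies, for example, to $\bar y=\hat y$ with mass $1/m$ on every spoke. It shows that no argument confined to a neighborhood of the solution can prove superlinear convergence in general. It does not yet give a slow run, because Algorithm~\ref{alg} starts at the prescribed value $\epsilon^0$, whereas captured points have small $\epsilon$.

\section{Reaching the Cycle from Zero}\label{sec:origin}

We now put almost all of the mass in the reservoir. The method first solves this $1\times1$ problem, which drives $\epsilon$ down while the core stays inactive. The costs of inactive edges do not affect the iterates. We can therefore choose them afterwards, so that the core becomes active at the right moment.

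\subsection{The marginals}

Let $s>0$ be small, and put
\[
D:=s^{1-\omega},\qquad \eta:=s^{1+2\omega}.
\]
All asymptotic notation in this section refers to $s\to0$. Since $\tau=8\omega\le1$, we have
\begin{equation}\label{eq:Deta}
D^{1+\tau}\le s^{1+6\omega}=o(\eta).
\end{equation}
Set $\bar x_e=D$ on early spokes, and $\bar x_e=\kappa_p\eta(\hat y+sp_*)_i$ on the spoke of a late row $i$. By \eqref{eq:yhat}, the latter values are positive and of exact order $\eta$. Choose $\bar x_o$ so that the total mass is one. We shall only use that $\bar x_o\in[1/2,1]$ and that $\bar x_o$ is obtained from $s$ by arithmetic operations and real powers. Set $\bar x=0$ off the spokes and $d=A\bar x$. Let $\tilde d$ be $d$ with the reservoir entries replaced by zero, so that $\norm{\tilde d}\asymp D$.

Let $B_*\subset B_0$ consist of $o$, the early spokes and the links in $S_0$. Let $\Pi_*$ be the orthogonal projector onto $\ker A_{B_*}^T$. This kernel is spanned by $\cN$, $p_0$ and the unit vectors of the late rows, and it contains $\hat y$ and $p_*$. Each of $d,\tilde d,\hat y,p_*$ is orthogonal to $\cN$ and $p_0$. Moreover, $d$ and $\tilde d$ agree with $\kappa_p\eta(\hat y+sp_*)$ on the late rows. Hence
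\begin{equation}\label{eq:proj}
\Pi_*d=\Pi_*\tilde d=\kappa_p\eta\,(\hat y+sp_*).
\end{equation}

Consider the LP with right-hand side $d$ whose only variable is $x_o$, with cost $c_o=0$. It is infeasible, but Algorithm~\ref{alg} is well defined on it by Fact~\ref{fact}. We call the run from $(x^0,y^0)=(0,0)$ on this LP the \emph{reduced run}. We regard its iterates $z^k$ as points of the full space, with $x_e=0$ for $e\ne o$. By symmetry, the reservoir entries of $y^k$ that are present have a common value $y_o^k$.

\begin{lemma}\label{lem:reduced}
In the reduced run, $y^k=t_k\tilde d$ on the core, where $0=t_0\le t_1\le\cdots$, and
\begin{equation}\label{eq:yo}
\sigma y_o^k\le\theta_k+\epsilon^k/2+\kappa_c\epsilon^k(1+\theta_k).
\end{equation}
Moreover, there is a sequence of values $s\to0$, and for each of them an index $K$, such that $z^K$ is reached by a unit step and
\[
\epsilon^K=\eta,\qquad |x_o^K-\bar x_o|+|y_o^K|=O(\eta),\qquad D=o(\theta_{K-1}),\qquad t_K-t_{K-1}\to\infty,\qquad t_KD\to0 .
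\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{The costs}

Take $s$ and $K$ from Lemma~\ref{lem:reduced}. First set
\[
c_e:=(t_K-1)(A^T\tilde d)_e,\qquad e\in B_* .
\]
Let $\epsilon^+$ be its value at $z^K$ when these costs are used and all edges outside $B_*$ are inactive. This value does not depend on the remaining costs. Define
\[
\lambda:=1+\kappa_p\eta-\kappa_p\epsilon^+t_K,\qquad \bar y:=(t_K-1)\tilde d+\lambda\hat y .
\]
Set $c_e=(A^T\bar y)_e$ on $G$, which agrees with the definition on $B_*$. Off $G$, choose any costs with
\begin{equation}\label{eq:offG}
c_e\ge\psi+\max\big\{(A^T\bar y)_e,\ (A^Ty^0)_e,\ \dots,\ (A^Ty^K)_e\big\}.
\end{equation}

\begin{lemma}\label{lem:launch}
For small $s$ in the sequence of Lemma~\ref{lem:reduced}, the data $(c,d)$ are admissible and $c\ge0$. If Algorithm~\ref{alg} is started from $(x^0,y^0)=(0,0)$ with these data, then its iterate $z^{K+1}$ is captured.
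\end{lemma}
\begin{proof}
\emph{Admissibility.} At $z^K$, the edge $o$ is active. The other edges of $B_*$ satisfy $w_e=\sigma(A^T\tilde d)_e\asymp D$, so they are active too. The second block of $\hE(z^K)$ is $O(D)$, because $y^K=o(1)$ and $x_o^K=\bar x_o+O(\eta)$. With the remaining edges inactive, we therefore get
\begin{equation}\label{eq:thetaK}
\theta(z^K)\asymp D,\qquad \epsilon^+=o(\eta),
\end{equation}
where we used \eqref{eq:Deta}. Since $t_KD\to0$, it follows that $\lambda\to1$ and $\bar y\to\hat y$. As $\Lambda^T\tilde d=0$, condition (A3) holds. Conditions (A1) and (A2) hold by construction. The costs are nonnegative because $A^T\hat y\ge0$ on $G$ and $y^0=0$.

\emph{The first $K$ steps.} By \eqref{eq:offG}, the edges off $G$ are inactive at $z^0,\dots,z^K$. For $e\in G\setminus\{o\}$, we have at $z^k$
\[
w_e=\sigma(t_k-t_K+1)(A^T\tilde d)_e-\sigma\lambda(A^T\hat y)_e .
\]
This is negative for $k<K$. For $k=K$ it is negative if the row of $e$ is late. So $z^K$ indeed has pattern $B_*$, and for $k<K$ the full and the reduced problem have the same residual and the same Newton point at $z^k$.

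At a trial point, the squared residual of the full problem exceeds that of the reduced problem by $\sum_{e\ne o}h(\epsilon,w_e)^2\ge0$. A step rejected in the reduced run is therefore rejected in the full run. The steps leading to $z^1,\dots,z^{K-1}$ are accepted in both runs, since the extra term vanishes at these points. The unit step to $z^K$ is accepted by \eqref{eq:thetaK} and $D=o(\theta_{K-1})$. Thus the two runs agree up to $z^K$.

\emph{The next step.} Let $z^+$ be the Newton point of $z^K$. Since $x^K$ vanishes off $o$, equation \eqref{N3} shows that $x^+$ is supported on $B_*$. Apply $\Pi_*$ to \eqref{N1}, and use \eqref{eq:proj} and $\Pi_*y^K=t_K\Pi_*\tilde d$. This gives
\[
\Pi_*y^+=\big(1+\kappa_p(\eta-\epsilon^+)t_K\big)(\hat y+sp_*)=\Pi_*(\bar y+\lambda sp_*),
\]
where the second equality follows from the choice of $\lambda$. So $y':=y^+-\bar y-\lambda sp_*$ satisfies $\Pi_*y'=0$ and $\sigma A_{B_*}^Ty'=u^+_{B_*}$.

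By \eqref{N1} we have $\norm{x^+}=O(1+\eta\norm{y'})$, and by \eqref{N2} we have $\norm{y'}=O(\eta+\eta\norm{x^+})$. Hence $y'=O(\eta)$. Then \eqref{N1} gives $A(x^+-\bar x)=O(\eta)$. Since $x^+-\bar x$ is supported on the forest $B_0$, we obtain
\begin{equation}\label{eq:landed}
x^+=\bar x+O(\eta),\qquad y^+=\bar y+\lambda sp_*+O(\eta).
\end{equation}

We next determine the pattern of $z^+$. Applying $\Lambda^T$ to \eqref{N1} shows that the net inflow of $x^+$ is $-\kappa_p\eta\Lambda^Ty^+=\eta(g+o(1))$. On a link in $S_0$ we therefore have $x_e^+=\eta(F_0(e)+o(1))$, while $u_e^+=o(\eta)$ by \eqref{N2}. Since $\epsilon^+=o(\eta)$, this link is active if $F_0(e)>0$ and inactive otherwise.

The edge $o$ and the early spokes are active, because there $w_e^+=\bar x_e+O(\eta)$ and $\bar x_e\ge D$. On the other edges of $G$, we have $w_e^+=\sigma\lambda s(A^Tp_*)_e+O(\eta)$. By \eqref{eq:pstar}, the late spokes and the links entering $U_0$ are active, and the links leaving $U_0$ are inactive. The edges off $G$ are inactive by (A2). So $z^+$ has pattern $B_1$.

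By \eqref{eq:landed} and $\eta=s^{1+2\omega}$, conditions (C2) and (C3) hold with profile $p_*$, amplitude $\lambda s$ and shift $0$. Then \eqref{eq:theta} gives $\theta^+=O(s)=o(\theta(z^K))$. Hence the unit step is accepted and $\beta^+=o(1)$, which gives (C4).
\end{proof}

Lemmas~\ref{lem:unique} and~\ref{lem:launch} and Theorem~\ref{thm:trap} together prove our main result.

\begin{theorem}\label{thm:main}
Fix any parameters of Algorithm~\ref{alg}, and fix whether or not the redundant constraint is deleted. Let the integers $N\ge3$ and $N'>2N$ satisfy \eqref{eq:gamma}. Then there is an OT problem \eqref{eq:OT} of size $(24N+4N'-13)\times15$, with positive marginals and a unique optimal plan, on which the run from $(x^0,y^0)=(0,0)$ has the following properties.
\begin{enumerate}
\item The iterates converge to a solution, and all but finitely many steps are unit steps.
\item The pattern is eventually periodic with period three.
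\item Both $\theta_k$ and $\norm{E(x^k,y^k)}$ converge Q-linearly with the exact factor $q>0$ given by \eqref{eq:q}. The distance to the solution set is eventually of exact order $\theta_k$, so it does not converge even R-superlinearly.
\end{enumerate}
\end{theorem}

On this problem, reaching $\theta_k\le\mathtt{tol}$ takes $(1+o(1))\log(1/\mathtt{tol})/\log(1/q)$ iterations as $\mathtt{tol}\to0$. Under nondegeneracy, $O(\log\log(1/\mathtt{tol}))$ iterations suffice. If $\mu\le0.499$, we may take $N=3$ and $N'=7$, which gives size $87\times15$.

The experiments in \cite{HLT} use $\epsilon^0=\kappa_p=\kappa_c=1$, $r=0.75$, $\tau=0.25$, $\rho=0.5$ and $\mu=10^{-8}$. For these values we may take $N'=6N$, so that $\gamma=1/3$ and $q\approx0.27$. That implementation also deletes the last constraint, sets $\sigma=\min\{10^3,\norm c\}$, and then scales $c$ and $d$ to unit norm. This preprocessing does not remove the example.

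\begin{corollary}\label{cor:impl}
With the parameters and the preprocessing just described, there is an OT problem with $15$ columns, positive marginals and a unique optimal plan on which the run from zero has the three properties of Theorem~\ref{thm:main}, with $\gamma=1/3$.
\end{corollary}
\begin{proof}
Carry out the construction with $\sigma=10^3$, $N'=6N$ and the last constraint deleted, but choose $\bar x_o$ so that $\norm d=1$. Then $\theta_k\le\sqrt2$ in the reduced run, and \eqref{eq:yo} gives $y_o^k\le0.005$.

Take equality in \eqref{eq:offG}. For small $s$, the costs in the last row are at most $0.005+5/N$, and all other costs are at most $9/N$. There are fewer than $48N$ rows, so $\norm c<1$ if $N$ was chosen large. Raise one cost off $G$ until $\norm c=1$. The OT problem with cost $10^3c$ and with marginals proportional to those of $\bar x$ is preprocessed into exactly these data.
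\end{proof}

\section{When the Steps Are Superlinear}\label{sec:positive}

In our example, both $\bar x_e$ and the dual slack vanish on the links, and the Huber function removes some links from each Newton matrix. This section shows that both features matter. Implied constants may now depend on the data.

\subsection{Strictly complementary limits}

The following theorem is a counterpart for Algorithm~\ref{alg} of results in \cite{HQS,HTPW} for other methods. It holds for every LP in standard form, including the barycenter problems treated in \cite{HLT}.

\begin{theorem}\label{thm:sc}
Let $A,c,d$ be arbitrary. Suppose that the iterates of Algorithm~\ref{alg} converge to $(0,\bar x,\bar y)$ and that $\bar x+c-A^T\bar y>0$. Then all but finitely many steps are unit steps, and $\theta_{k+1}\asymp\theta_k^{1+\tau}$.
\end{theorem}
\begin{proof}
Let $B$ be the support of $\bar x$. All points with $\epsilon>0$ in some neighborhood $\mathcal U$ of the limit have pattern $B$. Write $v=(x_B,x_{B^c},y)$. After reordering, the last two blocks of $\hE$ are given at these points by $\Sigma\big(W(v-\bar v)+\epsilon(v+v_0)\big)$. Here $\Sigma=\mathrm{Diag}(\kappa_cI,\kappa_cI,\kappa_pI)$, the vector $v_0$ is constant, and
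\[
Wv=\big(-\sigma A_B^Ty/\kappa_c,\ \ x_{B^c}/\kappa_c,\ \ Ax/\kappa_p\big).
\]

If $W^2v=0$, then $x_{B^c}=0$. On the invariant subspace $x_{B^c}=0$, the map $W$ is skew-adjoint for the inner product $(\kappa_c/\sigma)\langle x,x'\rangle+\kappa_p\langle y,y'\rangle$, so $Wv=0$. The whole space is thus the direct sum of the kernel and the range of $W$. As $\epsilon\downarrow0$, the inverse $(W+\epsilon I)^{-1}$ is therefore $O(1/\epsilon)$, and it is $O(1)$ on the range of $W$.

At a late iterate, the Newton direction satisfies
\[
(W+\epsilon I)\Delta v=-W(v-\bar v)-\epsilon^+(v+v_0).
\]
Since $W(v-\bar v)=O(\theta)$, we get $\Delta v=O(\theta+\beta)$. Hence $|\Delta\epsilon|\norm{\Delta v}=O(\epsilon\theta+\epsilon^+)=O(\theta^{1+\tau})$. The only nonlinear term of $\hE$ is the product $\epsilon v$. So whenever $\alpha\in(0,1]$ and $z+\alpha\Delta\in\mathcal U$, we have
\begin{equation}\label{eq:sc}
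\theta(z+\alpha\Delta)\le(1-\alpha)\theta+\alpha\epsilon^++\alpha^2|\Delta\epsilon|\,\norm{\Sigma\Delta v}\le\big(1-\alpha+O(\alpha\theta^\tau)\big)\theta .
\end{equation}
For small $\theta$ this is at most $(1-\bar\mu\alpha)\theta$, so the line search accepts $\alpha$.

If $\alpha_k<1$, the trial point $z^k+(z^{k+1}-z^k)/\rho$ was rejected. For large $k$ this point lies in $\mathcal U$, which is a contradiction. Hence $\alpha_k=1$ eventually, and \eqref{eq:sc} gives $\delta\theta_k^{1+\tau}=\epsilon^{k+1}\le\theta_{k+1}=O(\theta_k^{1+\tau})$.
\end{proof}

The nonsingularity assumption of \cite[Theorem 2]{HLT} implies the hypotheses above. It gives convergence by that theorem. It also makes the solution isolated, hence unique, and hence strictly complementary by the Goldman--Tucker theorem. Theorem~\ref{thm:sc} allows both the primal and the dual solution to be nonunique.

\subsection{A dense smoothing function}

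The CHKS function $\tilde h(\epsilon,t)=\frac12\big(t+\sqrt{t^2+4\epsilon^2}\big)$ gives a link with $w_e=O(\epsilon)$ a weight that is bounded away from zero, even if $w_e<0$. The links that the Huber function has just dropped would then hold the two trees together.

\begin{proposition}\label{prop:chks}
Consider the run constructed for Theorem~\ref{thm:main}. Let $(x^+,y^+)$ be obtained from \eqref{eq:newton} at $z^k$ with the same $\epsilon^+$, but with $\tilde h$ in place of $h$. Then $\norm{(x^+,y^+)-(\bar x,\bar y)}=O(\theta_k^{1+\tau})$ as $k\to\infty$.
\end{proposition}
\begin{proof}
Throughout the run, $x^k$ vanishes off $G$. Projecting \eqref{N1} onto $\cN$ then shows that $y^k\perp\cN$ for all $k$. We drop the index $k$ and put $V=\mathrm{Diag}(\partial_t\tilde h(\epsilon,w))$. Since $\tilde h$ is positively homogeneous, the Newton equations are \eqref{N1} and
\[
(I-V)x^+-Vu^+=\epsilon^+\partial_\epsilon\tilde h(\epsilon,w)-\kappa_c\epsilon\,\big(x^+-(1-\beta)x\big).
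\]
We have $0\le\partial_\epsilon\tilde h\le1$ on all edges, and $1-V_{ee}=O(\epsilon^2)$ on spokes. Off $G$, we have $V_{ee}=O(\epsilon^2)$ and $\partial_\epsilon\tilde h=O(\epsilon)$.

Put $(x',y')=(x^+-\bar x,\,y^+-\bar y)$ and $M=1+\norm{(x',y')}$. The estimates above give $x_e^+=O(\epsilon^2M)$ off $G$. With $\Pi_\cN$ the orthogonal projector onto $\cN$, the Newton equations therefore imply
\begin{equation}\label{eq:chks}
\big(Ax',\ \ (I-V)x'-\sigma VA^Ty',\ \ \Pi_\cN y'\big)=O(\epsilon M).
\end{equation}

We claim that the linear map on the left is injective for every limit point $V$ as $k\to\infty$. By \eqref{eq:wcut} and \eqref{eq:wtree}, there is a phase $j$ such that $V_{ee}=1$ on the spokes and the links entering $U_j$, that $0<V_{ee}<1$ on $S_j$, and that $V_{ee}=0$ elsewhere. If $(x',y')$ is in the kernel, the products $x'_e(A^Ty')_e$ are nonnegative and sum to zero. Hence $(A^Ty')_e=0$ wherever $V_{ee}>0$, and $x'_e=0$ wherever $V_{ee}<1$. The edges with $V_{ee}>0$ include $o$ and connect the core, so $y'\in\cN$ and therefore $y'=0$. The edges with $V_{ee}=1$ form a forest by Lemma~\ref{lem:digraph}, so $x'=0$.

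It now follows from \eqref{eq:chks} that $(x',y')=O(\epsilon^k)$. Finally, $\epsilon^k=\delta\theta_{k-1}^{1+\tau}=O(\theta_k^{1+\tau})$ by \eqref{eq:rate}.
\end{proof}

The proposition concerns a single step. We make no claim about the rate of a complete run with the CHKS function.

\section{Conclusions}\label{sec:concl}

For superlinear decrease of the residual in the sparse SqSN method, nondegeneracy can be weakened to convergence to a strictly complementary solution. It cannot be dropped, whatever the parameters. An error bound, the network structure of OT, a unique optimal plan and unit steps do not together exclude a merely linear rate.

The example has limits. It is an asymptotic statement in exact arithmetic, and we report no numerical experiments. Its costs are chosen for the purpose, and the start from zero uses very small masses, so it does not contradict the behavior observed on images in \cite{HLT}. We do not know whether the rate can be worse than linear on a fixed OT problem, or whether one of the two nondegeneracy conditions alone is enough for superlinear convergence.

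\begin{thebibliography}{99}
\bibitem{HLT} D. Hou, L. Liang and K.-C. Toh. A sparse smoothing Newton method for solving discrete optimal transport problems. arXiv:2311.06448, 2023.
\bibitem{QSZ} L. Qi, D. Sun and G. Zhou. A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. \emph{Math. Program.}, 87:1--35, 2000.
\bibitem{LST} L. Liang, D. Sun and K.-C. Toh. A squared smoothing Newton method for semidefinite programming. arXiv:2303.05825, 2023.
\bibitem{Rob} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Program. Study}, 14:206--214, 1981.
\bibitem{FFH} F. Facchinei, A. Fischer and M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. \emph{Math. Program.}, 146:1--36, 2014.
\bibitem{LW} C.-P. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.
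\bibitem{HQS} Z.-H. Huang, L. Qi and D. Sun. Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP. \emph{Math. Program.}, 99:423--441, 2004.
\bibitem{HTPW} J. Hu, T. Tian, S. Pan and Z. Wen. On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127, 2022.
\bibitem{DFL} C. Ding, F. Feng and X. Li. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551, 2026.
\bibitem{Gas} B. J. Gassner. Cycling in the transportation problem. \emph{Naval Res. Logist. Quart.}, 11:43--58, 1964.
\bibitem{BG} I. Ben Gharbia and J. Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. \emph{Math. Program.}, 134:349--364, 2012.
\bibitem{DFG} J.-P. Dussault, M. Frappier and J. Ch. Gilbert. A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. \emph{EURO J. Comput. Optim.}, 7:359--380, 2019.
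\bibitem{HIK} M. Hinterm\"uller, K. Ito and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.}, 13:865--888, 2002.
\bibitem{Wil} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

The line search can make the iterates depend discontinuously on $s$. To handle this we use one external result. A function from an interval $(0,s_0)$ to $\R^l$ that is first-order definable in $(\R,+,\cdot,<,\exp)$, with real constants allowed, is continuous on some interval $(0,s_1)$. This follows from the o-minimality of that structure \cite{Wil} and the monotonicity theorem \cite[Chapter 3]{vdD}.

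\begin{proof}[{\bf Proof of Lemma~\ref{lem:reduced}}]
All quantities refer to the reduced run.

\emph{Step 1: the core.} If $y=t\tilde d$ on the core, then \eqref{N1} gives $y^+=t^+\tilde d$ there, with
\begin{equation}\label{eq:t}
t^+-t=\frac{1-\beta\zeta}{\kappa_p\epsilon},\qquad \zeta:=\kappa_p\epsilon t .
\end{equation}
Suppose that $0\le\zeta\le1$, as is the case initially. Then $t^+\ge t$. After a step of length $\alpha\le1$, the new value of $\zeta$ is nonnegative and equals
\[
\big(1-\alpha(1-\beta)\big)\big((1-\alpha\beta)\zeta+\alpha\big)\le\big(1-\alpha(1-\beta)\big)\big(1+\alpha(1-\beta)\big)\le1 .
\]
So $t_k$ is nondecreasing. The core part $(\zeta-1)\tilde d$ of the residual has norm at most $\norm{\tilde d}$ at every iterate and every trial point.

\emph{Step 2: the reservoir.} Let $\iota\in\{1,2\}$ be the number of reservoir constraints. Since $0\le\max\{0,t\}-h(\epsilon,t)\le\epsilon/2$, we have
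\[
|x_o+\kappa_p\epsilon y_o-\bar x_o|\le\theta,\qquad -\theta-\epsilon/2\le\kappa_c\epsilon x_o+\min\{x_o,-\iota\sigma y_o\}\le\theta .
\]
If $y_o\ge0$, then $x_o\le1+\theta$, and \eqref{eq:yo} follows. If $y_o<0$, then \eqref{eq:yo} is trivial, and
\[
x_o\ge\tfrac12-\theta+\kappa_p\epsilon|y_o|,\qquad \kappa_c\epsilon x_o+\min\{x_o,\iota\sigma|y_o|\}\le\theta .
\]
These inequalities have two consequences. First, $(x_o,y_o)$ is bounded when $\theta$ is bounded and $\epsilon$ is bounded away from zero. Second, $|x_o-\bar x_o|+|y_o|=O(\theta)$ when $\theta<1/4$.

So there is a constant $\vartheta\in(0,1/4)$ such that $o$ is active whenever $\theta\le\vartheta$. After decreasing $\vartheta$, equations \eqref{N1} and \eqref{N2} and Step 1 give, at such an iterate,
\begin{equation}\label{eq:res}
|x_o^+-\bar x_o|+|y_o^+|=O(\epsilon^++\epsilon\theta)=O(\epsilon^+),\qquad \theta^+\le O(\epsilon^+)+\norm{\tilde d}.
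\end{equation}
Put $\theta_*(s):=(\eta/\delta)^{1/(1+\tau)}$. By \eqref{eq:Deta}, we have $\norm{\tilde d}=o(\theta_*)$. After decreasing $\vartheta$ once more, \eqref{eq:res} shows for all small $s$ that
\begin{equation}\label{eq:unit}
\text{the unit step is accepted whenever }\theta_*(s)\le\theta_k\le\vartheta .
\end{equation}

\emph{Step 3: the initial iterations.} Fix $\underline\epsilon>0$. By Steps 1 and 2, the iterates with $\epsilon^k\ge\underline\epsilon$ lie in a compact subset of $\{\epsilon>0\}$ that does not depend on $s$. On this set the Newton directions are bounded, and near it the gradient of $\theta^2$ is uniformly continuous, uniformly in $s$. By the descent inequality in Fact~\ref{fact}, the step lengths at these iterates are bounded below independently of $s$.

While $\theta_k>\vartheta$, we have $\epsilon^k\ge\delta\vartheta^{1+\tau}$, so $\theta_k$ decreases at a uniform geometric rate. Hence there is $k_0$, independent of $s$, with $\theta_{k_0}\le\vartheta$.

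Next, $\epsilon^{k+1}\ge\delta\min\{1,(\epsilon^k)^{1+\tau}\}$. So for each fixed $k$, the value $\epsilon^k$ is bounded below independently of $s$. The first $k_0$ step lengths therefore range over a fixed finite set. It follows that $z^{k_0}$ is obtained from $s$ by a bounded number of arithmetic operations, real powers and comparisons. By the result quoted above, $s\mapsto z^{k_0}$ is continuous on an interval $(0,s_1)$. We may take $s_1$ as small as we like.

\emph{Step 4: the choice of $s$.} For $s\in(0,s_1)$, let $J(s)$ be the first index $k\ge k_0$ with $\theta_k\le\theta_*(s)$. By \eqref{eq:unit}, it is finite, and all steps from $z^{k_0}$ to $z^{J(s)}$ are unit steps. The lower bounds on $\epsilon^k$ in Step 3 show that $J(s)\to\infty$ as $s\to0$.

The points obtained from $z^{k_0}$ by repeated unit steps depend continuously on $s$. Thus $J$ is constant near any $s$ with $\theta_{J(s)}<\theta_*(s)$. Since $J$ is not constant on the interval $(0,s_1)$, there is an $s$ in it with $\theta_{J(s)}=\theta_*(s)$. Letting $s_1\to0$ gives a sequence of such values. Put $K=J(s)+1$.

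By \eqref{eq:unit}, the step to $z^K$ is a unit step, so $\epsilon^K=\delta\theta_*^{1+\tau}=\eta$. The bound on the reservoir follows from \eqref{eq:res}, and $\theta_{K-1}=\theta_*$ gives $D=o(\theta_{K-1})$. The step to $z^{K-1}$ was also a unit step, so \eqref{eq:res} gives $\theta_*\le O(\epsilon^{K-1})+o(\theta_*)$. Hence $\epsilon^{K-1}\asymp\theta_*$ and $\beta_{K-1}\to0$. Finally, \eqref{eq:t} and $\zeta\le1$ give $t_K-t_{K-1}\asymp1/\theta_*$ and $t_K=O(1/\theta_*)$. Therefore $t_K-t_{K-1}\to\infty$ and $t_KD\to0$.
\end{proof}

\end{document}
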